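# Approximating All Mixing Sets of a Chance-Constrained Program with One Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a chance-constrained program with $n$ scenarios, every linear function that is bounded below gives rise to a mixing set with a 0–1 knapsack. The inequalities of Zhao, Huang and Zeng, like later families, describe part of the convex hull of one such set at a time. We construct a single extended formulation that implies all valid inequalities of all these sets, up to $\varepsilon$ times the range of the right-hand sides above the quantile. There is no error if the right-hand sides are integers and this range is at most $1/\varepsilon$.

For a bounded number of distinct probabilities, the formulation is $n^{O(\log(1/\varepsilon))}$ times as large as the initial relaxation. The order of this exponent is optimal, even for equal probabilities. Under the same assumption, a formulation of polynomial size implies every blending inequality exactly, for any number of rows. For arbitrary probabilities and fixed $\varepsilon$, polynomial size suffices for the inequalities that remain valid after a fixed relative increase of the risk level.

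## 1 Introduction

A chance constraint requires a system with random data to hold with a prescribed probability. With a random right-hand side, the problem reads
$$\min\{\mathbf c^T\mathbf x:\ \mathbf y=\mathbf A\mathbf x,\ \ \mathbb P\{\mathbf y\ge \mathbf h(\omega)\}\ge1-\tau,\ \ \mathbf x\in X\},$$
where $\mathbf A$ has $d$ rows and $0<\tau<1$. Suppose there are $n$ scenarios, with probabilities $\pi_i>0$ and right-hand sides $h_{ri}\ge0$. For indices, $[i,j]$ denotes $\{i,\dots,j\}$, and we write $z(L)=\sum_{i\in L}z_i$. Letting $z_i=1$ permit a violation of scenario $i$ leads to the sets
$$\mathcal Z=\{z\in\{0,1\}^n:\pi^Tz\le\tau\},\qquad \mathcal Q=\{(\mathbf y,z)\in\mathbb R^d_+\times\mathcal Z:\ y_r\ge h_{ri}(1-z_i)\ \ \forall r,i\}.$$
The constraints on one variable $y_r$ define a set $\mathcal Q_r$ of the form
$$\mathcal K(h)=\{(y,z)\in\mathbb R_+\times\mathcal Z:\ y\ge h_i(1-z_i)\ \ \forall i\},$$
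the mixing set with a 0–1 knapsack. Put $h^*=\max_ih_i$ and $h_*=\min\{y:(y,z)\in\mathcal K(h)\}$. If $h_1\ge\dots\ge h_n$ and $\nu$ is the largest index with $\pi([1,\nu])\le\tau$, then $h_*$ is the quantile $h_{\nu+1}$.

With this ordering, the star inequalities [3, 11] are
$$y+\sum_{j=1}^a(h_{t_j}-h_{t_{j+1}})z_{t_j}\ge h_{t_1},\qquad t_1<\dots<t_a, \tag{1}$$
where $h_{t_{a+1}}=0$. Luedtke et al. [18] strengthened them by taking $t_a<t_{a+1}=\nu+1$. Larger families are due to Küçükyavuz [15] and to Abdi and Fukasawa [1], and the main theorem of Zhao, Huang and Zeng [22] contains these explicit families. More recently, Davarnia and Rahimian [8] derived further families from a bilinear reformulation. Extended formulations of one set $\mathcal K(h)$ are studied in [1, 15, 18].

These results concern a single row, chosen in advance. A program has infinitely many such rows. Küçükyavuz [15] takes nonnegative combinations of the given rows, and Luedtke [17] obtains a mixing set from an arbitrary direction by optimizing over each scenario. Choosing the direction is difficult: Xie and Ahmed [20] proved that separation is NP-hard already for the quantile cuts $y\ge h_*$. Other ways of coupling rows are the blending inequalities of [22], whose effective generation is left open there, and the inequalities of [14], which use a given linking constraint.

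We strengthen the main theorem of [22] in two respects. Its family is replaced by all valid inequalities, and its single row is replaced by all rows at once. For $\varepsilon=2^{-k}$, one formulation implies all these inequalities up to the additive error $\varepsilon(h^*-h_*)$. The error vanishes for rows whose right-hand sides are sufficiently separated. For $k\ge1$, the size of the initial relaxation is multiplied by

- $n^{O(k)}$, if the number of distinct probabilities is bounded;
- $n^{O(k\log n)}$, if the probabilities have a polynomially bounded common denominator;
- $(2n/\eta)^{O(k\log(2/\eta))}$ for arbitrary probabilities, if we ask only for the inequalities valid at risk level $(1+\eta)\tau$.

We also prove that size $n^{\Omega(k)}$ is necessary for fixed $k$, even for equal probabilities and star inequalities. The results concern extended formulations. They do not give new closed-form facets, and the constants in the exponents are large.

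The construction uses the reformulation–linearization technique [19], disjunctive programming [4] and sorting networks [2], which Goemans [10] used for the permutahedron. Tracing a circuit backwards is an idea of Karchmer and Wigderson [13], applied to formulations in [5, 9, 12]. The closest of these works is that of Fiorini, Huynh and Weltge [9], whose argument can be adapted to the special case of quantile cuts. To reach general mixing inequalities, we add a matching that depends affinely on the lifted variables (Lemma 3.1) and a halving identity (equation (9)).

Section 2 contains the main theorem and the lower bound. Section 3 constructs the lifting on which the theorem rests. Section 4 treats blending and aggregation, Section 5 treats arbitrary probabilities, and Section 6 lists open questions.

## 2 Strong formulations derived from mixing sets

We first recall the main theorem of [22]. We write $m_j$ for their $m+s_j$ and omit restrictions that validity does not need (see the proof of Proposition 5.1).

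**Theorem 2.1 (Theorem 2.2 in [22])** *Let $h_1\ge\dots\ge h_n$, $1\le m_1\le\dots\le m_{q+1}=\nu+1$, $t_1<\dots<t_{a+1}\le m_1$ and $f\le h_{m_1}$. Let $L$ consist of distinct indices $l_1,\dots,l_q$ with $l_j>m_j$. Suppose that, for each $j\in[1,q]$, the sum of $\pi([1,m_j])$ and the $q-j+1$ smallest probabilities in $L$ exceeds $\tau$. Then*
$$y+\sum_{j=1}^a(h_{t_j}-h_{t_{j+1}})z_{t_j}+(h_{t_{a+1}}-f)z_{t_{a+1}}+\sum_{j=1}^q\delta_j(1-z_{l_j})\ge h_{t_1} \tag{2}$$
*is valid for $\mathcal K(h)$, where $\delta_0=0$ and $\delta_j=\max\{\delta_{j-1},\,f-h_{m_{j+1}}-\sum_{i<j:\ l_i>m_j}\delta_i\}$.*

A polyhedron has *size* $\sigma$ if it is the projection of a linear system with at most $\sigma$ variables and constraints. Let $\mathcal P$ be a nonempty polyhedron in variables $(\mathbf x,z)$, with $z\in[0,1]^n$ on $\mathcal P$. It may be any relaxation of the program. Put $\mathcal S=\{(\mathbf x,z)\in\mathcal P:z\in\mathcal Z\}$.

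**Definition 1** A *row* of $\mathcal P$ is a pair $(y,h)$, where $y$ is an affine function of $(\mathbf x,z)$ and $h\in\mathbb R^n_+$, such that $y\ge0$ on $\mathcal P$ and $y\ge h_i$ on $\mathcal P\cap\{z_i=0\}$ for every $i$. Its *levels* are $h_*$ and the values $h_i\ge h_*$.

Let $D$ be the number of distinct probabilities, let $W$ be the number of distinct values of $\pi^Tz$ on $\mathcal Z$, and put
$$N=nW^{1+\lceil\log_2D\rceil}.$$

**Theorem 2.2** *Let $\mathcal P$ have size $\sigma$. For every integer $k\ge0$ there is a polyhedron $\mathcal R_k$ of size $\sigma N^{O(k+1)}$, with $\mathcal S\subseteq\mathcal R_k\subseteq\mathcal P$, that has the following property. For every row $(y,h)$ of $\mathcal P$ and every inequality $y+\alpha^Tz\ge\gamma$ valid for $\mathcal K(h)$,*
$$y+\alpha^Tz\ \ge\ \gamma-2^{-k}(h^*-h_*)\quad\text{on }\mathcal R_k. \tag{3}$$
*If distinct levels of the row differ by at least $2^{-k}(h^*-h_*)$, then $y+\alpha^Tz\ge\gamma$ on $\mathcal R_k$.*

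The proof needs only $\pi\ge0$ and $\tau\ge0$. For rational data, it constructs the formulation in time polynomial in the size bound and the input length. We first relate the theorem to earlier results.

- Each $y_r$ gives a row of the usual relaxation of $\mathcal Q$. The theorem therefore covers (2), the families of [1, 8, 15, 18] and all other facets of $\mathrm{conv}(\mathcal Q_r)$. Inequalities in $z$ alone hold exactly, by the row $(0,0)$.
- For every $\beta\ge0$, the aggregation $y=\sum_r\beta_ry_r$, $h_i=\sum_r\beta_rh_{ri}$ of [15] is a row. The polyhedron $\mathcal R_k$ does not depend on $\beta$.
- Suppose scenario $i$ requires $\mathbf x\in X_i$, for polytopes $X_i\subseteq X$. Define $\mathcal P$ by $\mathbf x\in(1-z_i)X_i+z_iX$ for all $i$. Then every direction gives a row, as in [17], so random constraint matrices are included.
- The error vanishes for every row with integer $h$ and $h^*-h_*\le2^k$.
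- Since $W\le(n+1)^D$, the number $N$ is polynomial in $n$ for bounded $D$. If the probabilities have common denominator $M$, then $W\le M+1$.

**Example 1** Take $n=2p\ge4$ equally likely scenarios, $\tau=1/2$ and $d=p+1$. Let $(h_{ri})_i$ be the incidence vector $\chi^r$ of $[1,p+1]\setminus\{r\}$. Both $(0,\chi^r)$ and $(1,\mathbf 1-\chi^r)$ lie in $\mathcal Q_r$. Hence the point with all coordinates $1/2$ satisfies every valid inequality of every $\mathcal Q_r$. The sum of the rows has $h_*=h^*=p$, so $\mathcal R_0$ satisfies $\sum_ry_r\ge p$ and excludes this point.

The proof uses a special extended formulation of the knapsack. A *lifting* of a nonempty set $Z\subseteq\{0,1\}^n$ is a polytope $U$ with an affine map $\zeta:U\to[0,1]^n$ whose image contains $Z$. A *selector* is a vector $e=(e_1,\dots,e_n)$ of affine functions such that
$$0\le e_i\le1-\zeta_i,\qquad |e|:=\sum_ie_i\le1\quad\text{on }U.$$
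One may view it as picking at most one satisfied scenario at random. Its support is $\{i:e_i\ne0\}$. Given $h\in\mathbb R^n_+$ and $\alpha\in\mathbb R^n$, define
$$\varphi(\theta)=\min\{\alpha^Tz:\ z\in Z,\ z_i=1\text{ whenever }h_i>\theta\},\qquad\theta\ge0,$$
with $\min\emptyset=\infty$. This function is nonincreasing, with final value $\varphi_\infty=\min_{z\in Z}\alpha^Tz$.

**Definition 2** The lifting is *selective* if, for all $h\ge0$, all $\alpha$ and all real $\gamma\le\varphi(0)$, there is a family of selectors $(e^t)_{t<\gamma}$, piecewise constant in $t$ with finitely many pieces, such that
$$e^t_i=0\ \text{ whenever }t<\varphi(h_i),\qquad\quad \alpha^T\zeta+\int_{-\infty}^{\gamma}|e^t|\,dt\ge\gamma\ \text{ on }U. \tag{4}$$

The first condition gives $e^t=0$ for $t<\varphi_\infty$, so the integral is finite. The next result is proved in Section 3.

**Proposition 2.1** *The set $\mathcal Z$ has a selective lifting of size $N^{O(1)}$.*

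**Proof of Theorem 2.2** *The formulation.* Let $U=\{\xi:\ell_j(\xi)\ge0\ \forall j\}$ be this lifting. Let $\hat{\mathcal P}$ be the cone obtained by homogenizing the system of $\mathcal P$ with a variable $\lambda\ge0$. For each monomial $g$ in $\xi$ of degree at most $2k+2$, introduce a vector variable $\Lambda(g)$ in the space of $\hat{\mathcal P}$, and extend $\Lambda$ linearly to polynomials.

Write $\langle g\rangle$ for the $\lambda$-coordinate of $\Lambda(g)$. For an affine function $y$ of $(\mathbf x,z)$, write $\langle y;g\rangle$ for the value of its homogenization at $\Lambda(g)$. Define $\mathcal R_k$ as the projection onto $(\mathbf x,z)$ of
$$\begin{aligned}
&\Lambda(1)=(1,\mathbf x,z),\qquad \langle\zeta_i\rangle=z_i&&\forall i,\\
&\Lambda(g)\in\hat{\mathcal P}&&\text{for all products $g$ of at most $2k+2$ factors }\ell_j,\\
&\langle z_i;(1-\zeta_i)g\rangle=0&&\text{for all $i$ and all monomials $g$ of degree at most }2k+1.
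\end{aligned}\tag{5}$$
Repeated factors and the empty product are allowed. The size is as claimed, and $\mathcal R_k\subseteq\mathcal P$. Given $(\mathbf x,z)\in\mathcal S$, choose $\xi\in U$ with $\zeta(\xi)=z$. Then $\Lambda(g)=g(\xi)(1,\mathbf x,z)$ solves (5), so $\mathcal S\subseteq\mathcal R_k$.

*Conditioning on a selector.* Fix a solution of (5) and a row $(y,h)$. A *$j$-product* is a product of at most $j$ affine functions that are nonnegative on $U$. By Farkas' lemma, $\Lambda(g)\in\hat{\mathcal P}$ for every $(2k+2)$-product $g$. In particular, $\langle g\rangle\ge0$ and $\langle y;g\rangle\ge0$.

Let $e$ be a selector and $g$ a $(2k+1)$-product. The vectors $\Lambda(e_ig)$ and $\Lambda((1-\zeta_i-e_i)g)$ lie in $\hat{\mathcal P}$. Their $z_i$-coordinates are nonnegative and sum to zero, so both vanish. It follows that
$$\langle y;e_ig\rangle\ge h_i\langle e_ig\rangle .$$
Indeed, this is Definition 1 after scaling if $\langle e_ig\rangle>0$, and it is $\langle y;e_ig\rangle\ge0$ otherwise.

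For $h_*\le a\le h^*$, let $a^+$ be the least level that is at least $a$. Say that a product *reaches* $a$ if $a=0$, or if one of its factors is $|e|$ for a selector $e$ supported on $\{i:h_i\ge a\}$. Summing the last inequality over $i$ gives
$$\langle y;g\rangle\ge a^+\langle g\rangle\quad\text{for every $(2k+2)$-product $g$ that reaches }a. \tag{6}$$

*Reduction to intervals.* Let $y+\alpha^Tz\ge\gamma$ be valid for $\mathcal K(h)$. Then $\theta+\varphi(\theta)\ge\gamma$ for all $\theta\ge0$. Take the selectors of Definition 2 and put $E(\theta)=|e^{\gamma-\theta}|$ for $\theta>0$. If $e_i^{\gamma-\theta}\ne0$, then $\gamma-\theta\ge\varphi(h_i)\ge\gamma-h_i$, so $h_i\ge\theta$. Thus $E(\theta)$ reaches $\theta$, and it vanishes for $\theta>h^*$. Define the affine functions
$$V(a,b)=a+\int_a^bE(\theta)\,d\theta .$$
Since $E\le1$ on $U$, condition (4) gives
$$V(h_*,h^*)+\alpha^T\zeta\ge\gamma\quad\text{on }U. \tag{7}$$

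Put $\Delta=2^{-k}(h^*-h_*)$. Let $\epsilon_0=0$ if distinct levels differ by at least $\Delta$, and let $\epsilon_0=\Delta$ otherwise. We prove the following claim by induction on $j\in[0,k]$. If $h_*\le a\le b\le h^*$, if $b-a\le2^j\Delta$, and if $g$ is a $(2k-2j+1)$-product that reaches $a$, then
$$\langle y;g\rangle\ge\langle V(a,b)g\rangle-\epsilon_0\langle g\rangle. \tag{8}$$

*The case $j=0$.* We have $V(a,b)\le b$ on $U$. So (6) gives (8) if $\epsilon_0=\Delta$ or $a^+\ge b$. In the remaining case, every level above $a^+$ is at least $a^++\Delta\ge b$. For $a^+<\theta<b$, apply (6) to $gE(\theta)$ and to $g(1-E(\theta))$ to get
$$\langle y;g\rangle\ge\big\langle\big(a^++(b-a^+)E(\theta)\big)g\big\rangle .$$
The average of the right side over $\theta$ is $\langle V(a^+,b)g\rangle$. As $V(a^+,b)\ge V(a,b)$ on $U$, (8) follows.

*The inductive step.* By (6), we may assume $a<b$. Put $c=(b-a)/2$. For $0<t<c$, let $A=E(a+t)$, $B=E(a+c+t)$, $\bar A=1-A$ and $\bar B=1-B$. Then $1=B+\bar BA+\bar B\bar A$. Define
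$$\Psi(t)=B\,V(a+c+t,b)+\bar BA\,V(a+t,a+c+t)+\bar B\bar A\,V(a,a+t).$$
The three intervals have length at most $c$, and the products $gB$, $g\bar BA$ and $g\bar B\bar A$ reach their respective left ends. By induction,
$$\langle y;g\rangle\ge\langle\Psi(t)g\rangle-\epsilon_0\langle g\rangle .$$
To average this over $t$, put
$$p=\int_0^t\bar A,\quad p'=\int_t^cA,\quad q=\int_0^t\bar B,\quad q'=\int_t^cB,\quad r=\int_0^tB,\quad r'=\int_t^c\bar A .$$
The three values of $V$ in $\Psi(t)$ exceed $V(a,b)$ by $p+r'+q$, by $p-q'$ and by $-(p'+r+q')$, respectively. Therefore
$$\Psi(t)-V(a,b)=(Ap-\bar Ap')+(Bq-\bar Bq')+(Br'-\bar Ar)+\bar AB(p+p'+r).$$
Each of the first three brackets integrates to zero over $0<t<c$, by a change in the order of integration. We obtain the polynomial identity
$$\frac1c\int_0^c\Psi(t)\,dt=V(a,b)+\frac1c\int_0^c\bar AB(p+p'+r)\,dt. \tag{9}$$
For each $t$, the polynomial $g\bar AB(p+p'+r)$ is a $(2k+2)$-product, so its value under $\langle\cdot\rangle$ is nonnegative. This proves (8).

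*Conclusion.* We need a 1-product $g$ that reaches $h_*$ and equals 1 on $U$. If $h_*=0$, take $g=1$. Otherwise, no point of $\mathcal Z$ equals 1 on all of $C=\{i:h_i\ge h_*\}$. Apply Definition 2 with the incidence vector of $C$ in place of $h$, with $\alpha=0$ and with $\gamma=1$. Then $\varphi(0)=\infty$ and $\varphi(1)=0$. The resulting selectors are supported on $C$ and satisfy $\int_0^1|e^t|\,dt\ge1$. Any piece of positive length in $(0,1)$ therefore supplies $g=|e^t|$.

Both $1-g$ and $g-1$ are nonnegative on $U$, as is $V$. So $g$ can be replaced by 1 in each term of (8). Taking $j=k$ and using (7), we get
$$y\ \ge\ \langle V(h_*,h^*)\rangle-\epsilon_0\ \ge\ \gamma-\alpha^Tz-\epsilon_0.\qquad\square$$

Next we show that the exponent must grow linearly in $k$. We use the following result of Lee, Raghavendra and Steurer [16, Section 7], which builds on [7].

> Let $F:\{0,1\}^M\to\mathbb R_+$ be a function that is not a nonnegative combination of conjunctions of at most $s$ literals. There is $c_F>0$ such that, for all large $n'$, the matrix $(F(u_I))_{I,u}$ has nonnegative rank at least $c_F(n'/\log n')^s$. Here $I$ ranges over the $M$-subsets of $[1,n']$ and $u$ over $\{0,1\}^{n'}$.

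**Theorem 2.3** *For each $k\ge2$ there is $c_k>0$ such that, for all large even $n$, the following holds for some instance with $n$ equally likely scenarios, $\tau=1/2$ and $\mathcal P$ of size $O(n^3)$. Every polyhedron that contains $\mathcal S$ and satisfies (3) for the star inequalities of all rows has size at least $c_k(n/\log n)^{\lfloor k/2\rfloor}$.*

**Proof** Put $n'=n/2$. The vector $\mathbf x$ consists of $u\in[0,1]^{n'}$ and, for each triple of indices, a distribution on $\{0,1\}^3$ whose means are the corresponding entries of $u$. Scenario $i\le n'$ requires $u_i\ge1$, and the other scenarios require nothing. Define $\mathcal P$ by these conditions on $\mathbf x$, by $z\in[0,1]^n$, and by $u_i\ge1-z_i$ for $i\le n'$. Every binary $u$ gives a point of $\mathcal S$, with $z_i=1-u_i$ for $i\le n'$ and $z_i=0$ otherwise.

Let $\Omega=\prod_{t=1}^k[1,2^t]$. The lines in direction $t$ partition $\Omega$ into sets $L_{t,1},\dots,L_{t,J_t}$ of size $2^t$. Take binary variables $o_\omega$ for $\omega\in\Omega$ and $r_{t,j}$ for $j\in[1,J_t]$, and let $M$ be their number. Put $r_{t,J_t+1}=0$ and
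$$y=\sum_\omega o_\omega+\sum_{t,j}\ \sum_{\omega\in L_{t,j}}r_{t,j}(1-r_{t,j+1})(1-o_\omega).$$
Place the variables on any $M$-subset $I$ of $[1,n']$. Reading each term as a probability makes $y$ a nonnegative affine function on $\mathcal P$. For binary values we have $o+r(1-r')(1-o)\ge r-r'$. Hence, for each $t$,
$$y\ge2^t\sum_j(r_{t,j}-r_{t,j+1})=2^tr_{t,1}\quad\text{on }\mathcal P.$$
We thus obtain a row by giving the scenario of $r_{t,1}$ the value $2^t$ and all other scenarios the value 0. It has $h^*=2^k$ and $h_*=0$. At the binary points above, the slack in (3) of its star inequality is $F(u_I)$, where
$$F=y-2r_{1,1}-\sum_{t=2}^k2^{t-1}r_{t,1}+1.$$
By Farkas' lemma, a formulation with $\sigma$ inequalities gives the matrix $(F(u_I))$ nonnegative rank at most $\sigma+1$ [21]. It remains to show that $F$ is not a nonnegative combination of conjunctions of at most $k/2$ literals.

Let $\kappa=k/2+1$, and define a signed measure on $\{0,1\}^M$ as follows.

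- For each $(t,j)$, put mass 1 on the point with support $\{r_{t,1},\dots,r_{t,j}\}\cup\{o_\omega:\omega\in L_{t,j}\}$. There $F\le2^{t-1}+1$.
- For each $\omega$, put mass $-\kappa$ on the point with support $\{o_\omega\}$. There $F=2$.
- Put mass $\kappa|\Omega|$ on the origin. There $F=1$.

The integral of $F$ is at most $|\Omega|\big(k/2+\sum_t2^{-t}-\kappa\big)<0$.

Now consider a conjunction of at most $k/2$ literals. Its mass is nonnegative if it holds at the origin, or if it holds at no point of negative mass. Otherwise it consists of one positive literal $o_\omega$ and at most $k/2-1$ negative literals, and it holds at exactly one point of negative mass. The $k$ points of the first kind with $o_\omega=1$ have supports that pairwise meet only in $o_\omega$. Each negative literal excludes at most one of them, so at least $\kappa$ remain. Thus every such conjunction has nonnegative mass, and $F$ is not a nonnegative combination of them. $\square$

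In particular, no formulation of polynomial size implies the inequalities (2) of all rows without error.

## 3 Selective liftings derived from sorting

We prove Proposition 2.1 first for the sets $Z_s=\{z\in\{0,1\}^n:\sum_i(1-z_i)=s\}$ and then pass to products and unions. By [2], there is a sorting network on $n$ inputs that has depth $O(\log n)$ and can be constructed in polynomial time.

**Lemma 3.1** *The set $Z_s$ has a lifting $U_s$ of polynomial size with the following property. For every bijection $\mathrm{rk}:[1,n]\to[1,n]$, there are affine functions $X_{ji}$, $j\in[1,s]$, $i\in[1,n]$, such that on $U_s$*
$$X_{ji}\ge0,\qquad\sum_iX_{ji}=1,\qquad\sum_{j=1}^sX_{ji}=1-\zeta_i,\qquad X_{ji}=0\ \text{ if }\mathrm{rk}(i)<j .$$

**Proof** View the network as an acyclic graph with $n$ input arcs and $n$ output arcs, with the outputs in increasing order. Each comparator has two entering arcs and two leaving arcs, and the leaving arcs carry the minimum and the maximum.

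For a path $\Gamma$ from an input to an output, let $A(\Gamma)$ consist of its arcs and all arcs incident with its comparators. A 0–1 labelling of $A(\Gamma)$ is *admissible* if it obeys these comparators and if the last arc of $\Gamma$, say output $j$, has label 0 exactly when $j\le s$.

A point of $U_s$ assigns to each $\Gamma$ a distribution $\mu_\Gamma$ on the admissible labellings. We require any two of them, $\mu_\Gamma$ and $\mu_{\Gamma'}$, to have the same marginal on $A(\Gamma)\cap A(\Gamma')$. Let $\zeta_i$ be the probability that input $i$ has label 1. There are polynomially many paths and $|A(\Gamma)|=O(\log n)$, so $U_s$ has polynomial size. Running the network on $z\in Z_s$ gives a point with $\zeta=z$.

Now run the network on the numbers $\mathrm{rk}(i)$. Every arc receives a rank, and output $j$ receives rank $j$. At a comparator with admissible labels, *link* the entering arcs bijectively to the leaving arcs by the following rule:

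- if the entering labels differ, link arcs with equal labels;
- if they agree, link arcs with equal ranks.

A subpath is *linked* if all its consecutive arcs are linked. This event depends only on the labels at the comparators of the subpath. So it has the same probability under every $\mu_\Gamma$ whose path passes through these comparators. Define
$$X_{ji}=\sum_{\Gamma\text{ from input }i\text{ to output }j}\mu_\Gamma(\Gamma\text{ is linked}).$$

A linked subpath that does not start at an input has exactly one linked extension by a preceding arc. Its probability is therefore the sum of the probabilities of its two possible extensions. Starting at output $j$ and repeating this step gives $\sum_iX_{ji}=1$.

The same argument runs forward from input $i$, jointly with the event that this input has label 0. Labels are constant along a linked path, so such a path has label 0 exactly when it ends at an output $j\le s$. Hence $\sum_{j\le s}X_{ji}=1-\zeta_i$.

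Finally, an arc with label 0 is linked either to an arc of the same rank or to the arc carrying the minimum. So ranks never increase along a linked path with label 0. This gives the last property. $\square$

Call a selector *above* $\theta$ if it is supported on $\{i:h_i>\theta\}$. In checking Definition 2 we may assume $\gamma\ge\varphi_\infty$. Indeed, the case $\gamma=\varphi_\infty$ gives $\alpha^T\zeta\ge\varphi_\infty$, and the zero selectors then serve for all smaller $\gamma$.

**Lemma 3.2** *Fix $h$, $\alpha$ and $\varphi_\infty\le\gamma\le\varphi(0)$. Suppose that finitely many selectors $e^{(j)}$ and weights $w_j\ge0$ satisfy the following conditions.*

1. *$\alpha^T\zeta\ge\varphi_\infty+\sum_jw_j(1-|e^{(j)}|)$ on $U$.*
2. *For each $\theta\ge0$, the selectors above $\theta$ have total weight at least $\min\{\varphi(\theta),\gamma\}-\varphi_\infty$.*

*Then there is a family satisfying (4).*

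**Proof** Sort the selectors by nonincreasing minimum of $h$ on the support, with empty supports first. Assign them to consecutive half-open intervals of lengths $w_j$, starting at $\varphi_\infty$, and put $e^t=0$ for $t<\varphi_\infty$. Condition 2 with $\theta=0$ shows that the intervals cover $[\varphi_\infty,\gamma)$.

The selectors above $h_i$ come first and cover $[\varphi_\infty,\min\{\varphi(h_i),\gamma\})$. This gives the first part of (4). Condition 1 gives $\alpha^T\zeta\ge\varphi_\infty+\int_{\varphi_\infty}^\gamma(1-|e^t|)\,dt$, which is the second part. $\square$

**Proposition 3.1** *The lifting $U_s$ is selective.*

**Proof** Let $a_1>\dots>a_r$ be the distinct entries of $\alpha$, and let $C_l=\{i:\alpha_i\ge a_l\}$. Put $w_l=a_l-a_{l+1}$ for $l<r$, put $w_r=\gamma-\varphi_\infty$, and put $s_l=\min\{s,|C_l|\}$. Lemma 3.1 gives $\sum_i(1-\zeta_i)=s$ on $U_s$. The value $\varphi_\infty$ is attained by setting $z_i=0$ at $s$ largest entries of $\alpha$. Consequently,
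$$\alpha^T\zeta-\varphi_\infty=\sum_{l=1}^rw_l\Big(s_l-\sum_{i\in C_l}(1-\zeta_i)\Big)\quad\text{on }U_s, \tag{10}$$
where the term $l=r$ is zero.

For each $l$, rank the elements of $C_l$ first, by nondecreasing $h_i$, and take the functions $X_{ji}$ of Lemma 3.1. For $j\in[1,s_l]$, define a selector $e^{(l,j)}$ of weight $w_l$. Its $i$-th entry is $X_{ji}$ if $i\in C_l$ and $\mathrm{rk}(i)\ge j$, and is 0 otherwise. Then $\sum_j|e^{(l,j)}|=\sum_{i\in C_l}(1-\zeta_i)$. So (10) is condition 1 of Lemma 3.2, with equality.

Let $n_l(\theta)=|\{i\in C_l:h_i\le\theta\}|$. The selector $e^{(l,j)}$ is above $\theta$ when $j>n_l(\theta)$. The total weight above $\theta$ is therefore at least
$$\sum_lw_l\big(s_l-\min\{s,n_l(\theta)\}\big).$$
If $n_r(\theta)\ge s$, this equals $\varphi(\theta)-\varphi_\infty$, by (10) and the greedy choice within $\{i:h_i\le\theta\}$. Otherwise the term $l=r$ alone is at least $\gamma-\varphi_\infty$. Thus condition 2 holds. $\square$

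**Proposition 3.2** *The product of selective liftings of $Z'$ and $Z''$ is a selective lifting of $Z'\times Z''$. The disjunctive formulation of selective liftings of $Z^1,\dots,Z^m\subseteq\{0,1\}^n$ is a selective lifting of their union.*

**Proof** For the product we have $\varphi=\varphi'+\varphi''$. Apply Definition 2 to the factors with
$$\gamma'=\min\{\varphi'(0),\gamma-\varphi''_\infty\},\qquad\gamma''=\min\{\varphi''(0),\gamma-\varphi'_\infty\}.$$
Take the selectors of the two families on $[\varphi'_\infty,\gamma')$ and $[\varphi''_\infty,\gamma'')$, weighted by the lengths of their pieces. Adding the two inequalities in (4) gives condition 1 of Lemma 3.2.

A selector of the first family is above $\theta$ when $t<\varphi'(\theta)$, and likewise for the second family. The total weight above $\theta$ is thus at least
$$\min\{\varphi'(\theta)-\varphi'_\infty,\ \gamma-\varphi_\infty\}+\min\{\varphi''(\theta)-\varphi''_\infty,\ \gamma-\varphi_\infty\}\ \ge\ \min\{\varphi(\theta),\gamma\}-\varphi_\infty .$$
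This is condition 2.

For the union, the lifting is $\{(\lambda_j,\xi^j)_j:\ \lambda\ge0,\ \sum_j\lambda_j=1,\ \xi^j\in\lambda_jU^j\}$ [4]. Define $\zeta$ and $e^t$ by adding the homogenized functions of the individual liftings. Since $\varphi=\min_j\varphi^j$, the same $\gamma$ is allowed in each of them, and both parts of (4) pass to the sum. $\square$

**Proof of Proposition 2.1** Group the scenarios by probability, and place the $D$ groups at the leaves of a binary tree of depth $\lceil\log_2D\rceil$. For a node $v$ and a value $b\le\tau$, let $Z_{v,b}$ be the set of binary vectors on the scenarios below $v$ that have weight exactly $b$. For each $v$, at most $W$ of these sets are nonempty.

At a leaf, a nonempty $Z_{v,b}$ is a set $Z_s$, or a union of at most $n+1$ such sets if the group has weight zero. At a node with children $v'$ and $v''$, it is a union of at most $W$ products $Z_{v',b'}\times Z_{v'',b-b'}$. Finally, $\mathcal Z$ is the union of the sets at the root.

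Apply Propositions 3.1 and 3.2. Each level of the tree, and the final union, multiplies the size by $O(W)$. The total is $n^{O(1)}W^{1+\lceil\log_2D\rceil}$. $\square$

## 4 Intersection of multiple mixing sets with knapsack

Two known classes of inequalities for $\mathcal Q$ hold without error already for $k=0$. In this section, $\mathcal P$ is defined by $(y_r,z)\in\mathrm{conv}(\mathcal Q_r)$ for all $r$.

This polyhedron has size $O(dn^2W)$; compare [1, 15]. Indeed, $\mathrm{conv}(\mathcal Z)$ is the projection of a path polytope with $O(nW)$ arcs. Each $\mathrm{conv}(\mathcal Q_r)$ is the convex hull of at most $n+1$ products of a half-line and a face of $\mathrm{conv}(\mathcal Z)$.

We recall the blending inequalities of [22]. For each $r$, let $G_r\ge0$ be an inequality (2) for $\mathcal Q_r$, with all terms on the left, such that $t_{a+1}=m_1$ and $f=h_{m_1}$. Let $C_r$ consist of the first $m_1$ scenarios in the order of that row. Suppose all these inequalities use the same scenario $l$ as $l_1$, with coefficients $\delta_{r1}>0$, and suppose $\pi(\bigcup_rC_r)>\tau$. The blending inequality is
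$$\sum_{r=1}^dG_r/\delta_{r1}\ \ge\ 1-z_l. \tag{11}$$

**Theorem 4.1** *For this $\mathcal P$, the relaxation $\mathcal R_0$ has size $dN^{O(1)}$, which is polynomial in $n$ and $d$ for bounded $D$. It satisfies every blending inequality (11). It also satisfies every strengthened star inequality of every aggregation $y=\sum_r\beta_ry_r$, $h_i=\sum_r\beta_rh_{ri}$ with $\beta\ge0$.*

**Proof** Let $\pi(C)>\tau$ and $M>0$. Let $G$ be an affine function with $G\ge-M$ on $\mathcal P$ and $G\ge0$ on $\mathcal P\cap\{z_i=0\}$ for all $i\in C$. Then $G+M$ forms a row with the vector that equals $M$ on $C$ and 0 elsewhere. This row has $h_*=h^*=M$, so Theorem 2.2 gives $G\ge0$ on $\mathcal R_0$. Both classes in the statement have slack bounded below on $\mathcal P$, so it suffices to check them on such faces.

For (11), take $C=\bigcup_rC_r$ and let $i\in C_r$. On $\mathcal Q_r\cap\{z_i=0\}$ we have $y_r\ge h_{t_{a+1}}$, in the notation of row $r$. There, (2) holds even without its $\delta$-terms. Hence $G_r\ge\delta_{r1}(1-z_l)$ on the face $z_i=0$ of $\mathrm{conv}(\mathcal Q_r)$. The other $G_{r'}$ are nonnegative on $\mathcal P$, which gives (11) on this face.

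For an aggregation, first note that on $\mathcal P$
$$y_r\ge\int_0^1\max\{h_{ri}:z_i<\lambda\}\,d\lambda,$$
where $\max\emptyset=0$. This is (1) for the indices at which $z_t$ is smaller than all earlier entries in the order of row $r$. Multiplying by $\beta_r$ and summing gives $y\ge\int_0^1\max\{h_i:z_i<\lambda\}\,d\lambda$.

Now sort the aggregated values and take $C=[1,\nu+1]$. If $z_i=0$ for some $i\in C$, the integrand is at least
$$h_{\nu+1}+\sum_{j\le a:\ z_{t_j}<\lambda}(h_{t_j}-h_{t_{j+1}}),$$
where $t_{a+1}=\nu+1$. Integration yields the strengthened star inequality. $\square$

## 5 Arbitrary probabilities

For general probabilities, $W$ can be exponential in $n$. A margin in the risk level removes the dependence on $W$. Let $\mathcal K^\eta(h)$ and $h_*^\eta$ be defined like $\mathcal K(h)$ and $h_*$, with $(1+\eta)\tau$ in place of $\tau$.

**Theorem 5.1** *For arbitrary probabilities, $0<\eta\le1$ and $k\ge0$, there is a polyhedron between $\mathcal S$ and $\mathcal P$ of size $\sigma(2n/\eta)^{O((k+1)\log(2/\eta))}$ with the following property. For every row $(y,h)$ and every inequality $y+\alpha^Tz\ge\gamma$ valid for $\mathcal K^\eta(h)$, it satisfies*
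$$y+\alpha^Tz\ge\gamma-2^{-k}(h^*-h^\eta_*).$$

**Proof** Put $\rho=\eta/4$ and $u=\rho\tau/n$. Replace the scenarios by copies as follows.

- If $\pi_i>\rho\tau$, use one copy. Its weight is $\min\{\pi_i,2\tau\}$ rounded down to a multiple of $\rho^2\tau$.
- If $\pi_i\le\rho\tau$, use $\lfloor\pi_i/u\rfloor$ copies of weight $u$, or one copy of weight 0 if $\pi_i<u$.

The new knapsack, with capacity $\tau$, has at most $n^2$ items, $D=O(\eta^{-2})$ and $W=O(n\eta^{-3})$. Add to $\mathcal P$ a variable for each copy and set it equal to $z_i$. Apply Theorem 2.2 to the new knapsack and project back. Weights were rounded down, so the result contains $\mathcal S$.

Give each copy of $i$ the value $h_i$ and an equal share of $\alpha_i$. It suffices to show that the resulting inequality is valid for the new mixing set. The case $\alpha=0$ then also shows that the new quantile is at least $h_*^\eta$.

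Take a point of the new mixing set, with continuous coordinate $y$, and let $\bar z_i$ be the average over the copies of $i$. We have $\bar z_i=1$ if $h_i>y$, and $\bar z_i=0$ if $\pi_i>2\tau$. The rounding gives
$$\pi^T\bar z\le\tau/(1-\rho)+nu\le(1+3\rho)\tau .$$
Fix the integral coordinates of $\bar z$. Minimize $\alpha^Tz$ over the others, subject to $0\le z\le1$ and $\pi^Tz\le\pi^T\bar z$. An optimal vertex has at most one fractional coordinate, whose probability is at most $\rho\tau$. Round it in a direction that does not increase $\alpha^Tz$. The result satisfies $(y,z)\in\mathcal K^\eta(h)$, so $y+\alpha^T\bar z\ge y+\alpha^Tz\ge\gamma$. $\square$

For a prescribed row, the family (2) itself can be obtained with no margin and no error. We use two published results.

- A threshold function with nonnegative weights has a monotone formula of size $n^{O(\log n)}$ [6].
- Given such a formula in literals and a polytope $T\subseteq[0,1]^n$, replace each literal by the face of $T$ on which it equals 1. Replace AND by intersection and OR by the convex hull of the union. The resulting subset of $T$ contains every binary point of $T$ that satisfies the formula. Its size is polynomial in the sizes of $T$ and the formula [9, Propositions 2 and 3].

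**Proposition 5.1** *For arbitrary probabilities and any given $h$, the set $\mathcal K(h)$ has a relaxation of size $n^{O(\log n)}$ that satisfies all inequalities (2).*

**Proof** We first construct a relaxation of any knapsack set that satisfies all valid inequalities of the form $z(L)\le b$. For this step, order the items so that $\pi_1\ge\dots\ge\pi_n$. It suffices to obtain
$$z([1,p-1])+z(C)\le|C|-1\qquad\text{for all $p$ and all $C\subseteq[p,n]$ with }\pi(C)>\tau. \tag{12}$$
Indeed, we may assume that $b$ is an integer less than $|L|$, take for $C$ the last $b+1$ elements of $L$, and put $p=\min C$.

Fix $p$. Put $w_i=\min\{\pi_i,\pi_p\}$ and $H=\{i:\pi_i>\pi_p/2\}$. Obtain $\tilde w$ by rounding $w$ down to multiples of $\pi_p/(2n)$. For $\kappa\in[0,n]$, dynamic programming shows that
$$T_\kappa=\mathrm{conv}\{z\in\{0,1\}^n:\ z(H)=\kappa,\ \tilde w^Tz\le\tau\}$$
has polynomial size. Every feasible $z$ with $z(H)=\kappa$ lies in $T_\kappa$ and satisfies
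$$\sum_{i\notin H}w_iz_i-\sum_{i\in H,\ i\ge p}(\pi_p-w_i)z_i\le\tau-\kappa\pi_p. \tag{13}$$
This is a monotone threshold condition in the literals $1-z_i$ for $i\notin H$ and $z_i$ for $i\in H$, $i\ge p$. Apply its formula to $T_\kappa$; a constant formula yields $T_\kappa$ or the empty set. Take the convex hull over $\kappa$, and then intersect over $p$.

If $\kappa<|C\cap H|$, then (12) holds on all of $T_\kappa$, because $[1,p-1]\subseteq H$. Otherwise (13) fails at the incidence vector of $C$. A binary point of $T_\kappa$ that violates (12) satisfies
$$\frac{\pi_p}2>w^Tz-w(C)\ge\sum_{i\in C}(\pi_p-w_i)(1-z_i)+\sum_{i\ge p,\ i\notin C}w_iz_i .$$
Each literal that is false at $C$ has coefficient at least $\pi_p/2$ on the right. Hence (12) holds on the face of that literal. By induction it holds for every subformula that is false at $C$, and so for the whole formula.

Now order the scenarios by $h$. For $j\in[0,\nu]$, impose $y\ge h_{j+1}$ and $z_1=\dots=z_j=1$, and apply the above relaxation to the residual knapsack. The convex hull of these pieces contains $\mathcal K(h)$. We check (2) on piece $j$.

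Suppose first that $j<m_1$. If there is a first index $t_i>j$, then $y\ge h_{t_i}$, and the earlier terms telescope to $h_{t_1}-h_{t_i}$. If there is none, then $y\ge f$, and the terms in the $z_{t_i}$ sum to $h_{t_1}-f$. All other terms are nonnegative.

Suppose next that $m_i\le j<m_{i+1}$. Then $y\ge h_{m_{i+1}}$, and the terms in $z_{t_1},\dots,z_{t_{a+1}}$ sum to $h_{t_1}-f$. Let $L'=L\cap[m_i+1,n]$, which contains $l_i,\dots,l_q$. The hypothesis of Theorem 2.1 gives $z(L')\le q-i$ for all $z\in\mathcal Z$ with $z_1=\dots=z_j=1$. By the first step, this holds on the piece. As $\delta$ is nonnegative and nondecreasing,
$$\sum_{v=1}^q\delta_v(1-z_{l_v})\ \ge\sum_{v\le i:\ l_v\in L'}\delta_v\ \ge\ f-h_{m_{i+1}} .$$
Adding the three bounds gives (2). $\square$

These relaxations, for the $d$ given rows, may be included in $\mathcal P$ before Theorem 5.1 is applied. For fixed $k$ and $\eta$ and arbitrary probabilities, the result has size $(\sigma+d)\,n^{O(\log n)}$. It implies the inequalities of Theorem 2.1 exactly for every $\mathcal Q_r$, and it has the guarantee of Theorem 5.1 for every row.

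## 6 Conclusion and future research

For a bounded number of distinct probabilities, all mixing sets of a chance-constrained program can be approximated within $\varepsilon$ by one formulation, at the cost of a factor $n^{O(\log(1/\varepsilon))}$ in size. The order of the exponent is optimal.

Three questions remain.

- We do not know whether the margin in Theorem 5.1 can be removed for the family (2) while keeping the size polynomial.
- The rows in Theorem 2.3 use the deterministic constraints of the program. For nonnegative aggregations of the rows of $\mathcal Q$ alone, the exact result of Theorem 4.1 might extend beyond star inequalities.
- We report no computations. Practical use would require a much smaller selective lifting than the one obtained from [2].
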